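# A short proof of the characterization of ASTS-orientations via a greedy node ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acyclic source-transshipment-sink (ASTS) orientations describe the directions of potential-driven flows. Becker and Hiller showed that, for a connected graph with at least two nodes, the existence of such an orientation is equivalent to a path condition, to a block condition, and to a completion property for oriented subgraphs. We give a short proof of the full equivalence. It rests on one greedy rule for listing the nodes and uses neither disjoint-path theorems nor ear constructions nor the existence of *st*-numberings. We also derive their relaxation theorem for ASTS-representable regions, stating explicitly an assumption that their proof uses as well: opposite flows on a potential-decreasing edge can be cancelled.

## 1 Introduction

In a horizontal pipe, gas or water moves towards lower pressure. A flow through a network of such pipes therefore cannot circulate, and by conservation it cannot begin or end at a junction without supply or demand. Becker and Hiller [BH18, BH20] introduced ASTS-orientations to express these two restrictions combinatorially, and used them to tighten optimization models for gas networks.

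Their main structural result [BH20, Theorem 1] characterizes the connected graphs with an ASTS-orientation in three ways: by paths between terminals, by the leaves of the block-cut tree, and by the possibility of completing every ASTS-orientation of a subgraph. Most of their proof is spent on getting from blocks to completion. First, a case analysis using disjoint paths in 2-connected blocks puts each node on a path between terminals. Next, a given partial orientation is extended along paths to all terminals. Finally, ears are added and directed according to the current reachability relation.

**Our contribution** We replace these three stages by one rule. List the nodes one by one, and among those that are ready to be listed *take one that is farthest from the remaining sinks and free nodes*. The rule fails only if some node separates a part of the graph from all terminals, which the block condition excludes (Lemma 1). It also allows the free nodes to be listed in any prescribed order. Completion then needs no construction of its own: we declare the nodes of the oriented subgraph free and prescribe a topological order for them.

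This proves the whole characterization (Theorem 1). We exclude only the one-node graph, for which it is false. The only facts used without proof are the existence of topological orders and the basic properties of the block-cut tree.

For completeness we also derive the relaxation theorem [BH20, Theorem 2], following the plan of the original proof (Theorem 2). It needs the cancellation assumption (C) of Section 2, which is implicit in [BH20] and cannot be dropped. Section 3 can be read independently of the flow model.

**Related work** With one source, one sink and no free nodes, ASTS-orientations are the bipolar orientations surveyed in [dFOdMR95]. Their topological orders are the *st*-numberings, which exist in 2-connected graphs by a theorem of Lempel, Even and Cederbaum [LEC67]. Constructions by path addition and depth-first search are given in [ET76, Ebe83, Tar86]. As observed in [BH20], a supersource and a supersink link the case without free nodes to bipolar orientations. Proving existence in this way moves the work into the theorem of [LEC67] and leaves completion to be shown. That theorem is instead a special case of Lemma 1. Related acyclicity models for potential-driven flows are studied in [HP22].

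The closest method is that of Papamanthou and Tollis [PT08]; see also [Pap26]. They build an *st*-numbering by repeatedly removing a neighbour of the nodes already removed, while keeping the rest connected to the sink. We borrow this scheme and its invariant. They find the next node in a leaf block of the remaining graph, whereas we find it by distance. This is the textbook argument that a node farthest from a root is not a cut-node, and for a single source and sink the combination may well be folklore. To our knowledge, its form for arbitrary terminals with a prescribed order of the free nodes, and the resulting proof of Theorem 1, are new.

## 2 A model for potential-driven network flows

Graphs are finite and loopless, parallel edges are allowed, and paths do not repeat nodes. We recall the model of [BH20].

The edges of a graph $G=(V,E)$ are partitioned into potential-decreasing edges $E_{\rm dec}$, potential-maintaining edges $E_{\rm mnt}$ and generic edges $E_{\rm gen}$. Each edge $\{u,v\}$ contributes two arcs $uv$ and $vu$ to a set $A$. The variables are arc flows $q_a$, supplies $q_v$, potentials $\pi_v$ and switches $s_e\in\{0,1\}$ for $e\in E_{\rm mnt}$. The problem is

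$$
\begin{aligned}
\min\quad & c^T(q,\pi,s)\\
\text{s.t.}\quad & \textstyle\sum_{vu\in A}q_{vu}-\sum_{uv\in A}q_{uv}=q_v && (v\in V),\\
& (\pi_u,\pi_v,q_{uv},q_{vu})\in F_e && (e=\{u,v\}\in E_{\rm dec}\cup E_{\rm gen}),\\
& s_e=0\implies q_{uv}=q_{vu}=0 && (e=\{u,v\}\in E_{\rm mnt}),\\
& s_e=1\implies \pi_u=\pi_v && (e=\{u,v\}\in E_{\rm mnt}),\\
& 0\le\underline q_a\le q_a\le\overline q_a && (a\in A),\\
& \underline q_v\le q_v\le\overline q_v,\quad 0\le\underline\pi_v\le\pi_v\le\overline\pi_v && (v\in V).
\end{aligned}
\tag{1}
$$

The sets $F_e\subseteq\mathbb R^4_{\ge0}$ are given. For $e=\{u,v\}\in E_{\rm dec}$, membership in $F_e$ forces $\pi_u>\pi_v$ whenever $q_{uv}>q_{vu}$, and likewise with $u$ and $v$ exchanged.

A directed cycle is *negative* if its arcs have positive upper bounds and negative total cost. As in [BH20], we assume that the two arcs of an edge never form a negative cycle. Theorem 2 will also use the following assumption on a potential-decreasing edge $\{u,v\}$.

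**(C)** Subtracting $\min\{q_{uv},q_{vu}\}$ from both $q_{uv}$ and $q_{vu}$ keeps every feasible solution feasible.

For example, (C) holds for the usual pipe model $\pi_u-\pi_v=\phi_e(q_{uv}-q_{vu})$ if both lower flow bounds are zero, or if one upper flow bound is zero.

## 3 ASTS-orientations and their characterization

**Definition 1** Let the nodes of a graph $G=(V,E)$ be partitioned into *sources* $V_+$, *sinks* $V_-$, *transshipment nodes* $V_T$ and *free nodes* $V_F$. The *in-nodes* are those of $V_+\cup V_F$, the *out-nodes* those of $V_-\cup V_F$, and the *terminals* those of $V\setminus V_T$.

An orientation of $G$ is an *ASTS-orientation* if it is acyclic, every node other than an in-node has an entering arc, and every node other than an out-node has a leaving arc. Subgraphs inherit their node types from $G$. □

The next lemma is the only construction we need.

**Lemma 1** *Let $G=(V,E)$ be a connected graph with at least one in-node and at least one out-node, and suppose that*

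$$\text{for every } v\in V,\ \text{each component of } G-v \text{ contains a terminal.}\tag{2}$$

*Then every linear order of $V_F$ extends to a linear order of $V$ in which each node other than an in-node has an earlier neighbour, and each node other than an out-node has a later neighbour.*

PROOF We list the nodes one at a time. Let $H$ be the subgraph induced by the nodes not yet listed. We maintain the invariant that

$$\text{each component of } H \text{ contains an out-node,}\tag{3}$$

which holds initially. Let $d(x)$ be the distance in $H$ from $x$ to the nearest out-node of $H$. By (3) it is finite.

A free node of $H$ is *ready* if it is the first free node of $H$ in the given order. Any other node of $H$ is *ready* if it is a source or has a listed neighbour. As long as $H$ is nonempty, some node is ready. This is clear if $H$ contains an in-node. Otherwise an in-node has already been listed, and since $G$ is connected, some node of $H$ has a listed neighbour.

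*List next a ready node $v$ for which $d(v)$ is largest.*

Being ready, $v$ is an in-node or has an earlier neighbour. By (3), it is an out-node or has a neighbour in $H$, which will be listed later. The free nodes are listed in the given order.

It remains to verify (3) for $H-v$. Suppose that a component $K$ of $H-v$ contains no out-node, and let $x\in K$. Every path in $H$ from $x$ to an out-node contains $v$. Hence $d(x)>d(v)$, and $x$ is not ready. Being neither an out-node nor ready, $x$ is a transshipment node without a listed neighbour. As this holds for all $x\in K$, the graph $K$ is a component of $G-v$ without terminals, contrary to (2). ∎

To connect (2) with blocks, recall that the block-cut tree of a connected graph joins each cut-node to the blocks containing it [Die17, Section 3.1]. If there is a cut-node, the leaves of this tree are the *leaf blocks*, those containing exactly one cut-node. A graph without cut-nodes has no leaf blocks. If $B$ is a leaf block with cut-node $z$, we call $B^\circ:=B-z$ its *interior*. It is a component of $G-z$.

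**Theorem 1** (Becker and Hiller) *For a connected graph $G$ with at least two nodes and with node types as in Definition 1, the following are equivalent.*

*(i) $G$ has an ASTS-orientation.*

*(ii) Each node lies on a path that joins an in-node to a different out-node.*

*(iii) There are an in-node and a different out-node, and the interior of each leaf block contains a terminal.*

*(iv) Some subgraph of $G$ has an ASTS-orientation, and every ASTS-orientation of a subgraph extends to an ASTS-orientation of $G$.*

PROOF We show $(i)\implies(ii)\implies(iii)\implies(iv)\implies(i)$. The first two steps are condensed from [BH20].

$(i)\implies(ii)$ Take an arc at the given node and extend it to a maximal directed path. By acyclicity, the first node of the path has no entering arc and the last has no leaving arc. They are thus an in-node and a different out-node.

$(ii)\implies(iii)$ The first assertion is immediate. Let $B$ be a leaf block, and take a path as in (ii) through a node of $B^\circ$. It can enter or leave $B^\circ$ only through the cut-node of $B$, which it visits at most once. So one of its ends is a terminal in $B^\circ$.

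$(iii)\implies(iv)$ We first check (2). Let $K$ be a component of $G-v$. If $v$ is not a cut-node, then $K=G-v$ contains one of the two terminals given by (iii). Otherwise, follow the block-cut tree from $v$ into a block meeting $K$, and continue away from $v$ until a leaf is reached. The interior of this leaf block lies in $K$ and contains a terminal.

Now let $D_0$ be an ASTS-orientation of a subgraph with node set $V_0$, possibly empty. Declare all nodes of $V_0$ free. This can only enlarge the sets of in-nodes and out-nodes, so Lemma 1 applies. Since $D_0$ is acyclic, we can order $V_F\cup V_0$ so that all arcs of $D_0$ point forward. Extend this order by Lemma 1, and direct every edge of $G$ from its earlier to its later end.

The resulting orientation is acyclic and contains $D_0$. The nodes outside $V_0$ have kept their types and get their required arcs from the lemma. The nodes of $V_0$ already have, in $D_0$, the arcs required by their original types. So we have an ASTS-orientation of $G$. The choice $V_0=\varnothing$ shows that $G$ itself can serve as the subgraph in the first assertion of (iv).

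$(iv)\implies(i)$ Extend the orientation whose existence (iv) asserts. ∎

**Remark 1** The hypothesis of at least two nodes is not written out in [BH20], but it is needed: a single free node satisfies (i) and violates (ii). □

**Remark 2** Let $G$ be 2-connected, with one source $s$, one sink $t$ and no free nodes. Then (2) holds, and the order of Lemma 1 must begin with $s$ and end with $t$. This is the *st*-numbering theorem of [LEC67]. □

For graphs violating (iii), we use the pruning procedure of [BH20], applied to each component.

**Definition 2** Discard every component of $G$ that does not contain an in-node and a different out-node. Then, as long as a remaining component has a leaf block whose interior contains no terminal, delete that interior. What is left is the *inner graph* of $G$, and its edges are *inner*. The edges of the removed components and blocks are *outer*. □

**Corollary 1** *Let $G$ be any graph with node types, and let $D_0$ be an ASTS-orientation of a subgraph, possibly empty, without isolated nodes. Then $D_0$ uses only inner edges and extends to an ASTS-orientation of the inner graph.*

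PROOF As in $(i)\implies(ii)$, each arc of $D_0$ lies on a path from an in-node to a different out-node. The component containing this path is not discarded. As in $(ii)\implies(iii)$, the path avoids every interior without terminals, so it survives each deletion.

Deletions preserve connectivity and remove no terminals. Hence each component of the inner graph satisfies (iii), and we apply (iv) to each component. ∎

## 4 ASTS-orientations as a relaxation of the flow model

**Definition 3** A *region* for problem (1) is a subgraph $G'=(V',E')$ consisting of a set of edges and their ends. Let $A'$ contain both arcs of each edge of $E'$. The region is *ASTS-representable* if it has no generic edges, and the arcs of its potential-maintaining edges have lower bound zero and contain no negative cycle. For $v\in V'$ put

$$
\underline b_v=\underline q_v+\sum_{uv\in A\setminus A'}\underline q_{uv}-\sum_{vu\in A\setminus A'}\overline q_{vu},
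\qquad
\overline b_v=\overline q_v+\sum_{uv\in A\setminus A'}\overline q_{uv}-\sum_{vu\in A\setminus A'}\underline q_{vu}.
$$

In $G'$, the node $v$ is a source if $\underline b_v>0$, a sink if $\overline b_v<0$, a transshipment node if $\underline b_v=\overline b_v=0$, and free otherwise. □

**Theorem 2** (Becker and Hiller) *Let $G'$ be an ASTS-representable region for problem (1) whose potential-decreasing edges satisfy (C). For each feasible solution $(q,\pi,s)$ there is a feasible solution $(q',\pi,s)$ of no greater cost such that*

*(i) $q'$ vanishes on both arcs of each outer edge of $G'$, and*

*(ii) each component of the inner graph of $G'$ has an ASTS-orientation in which every arc $uv$ satisfies $q'_{uv}\ge0$ and $q'_{vu}=0$.*

PROOF First cancel opposite flows on each edge of $G'$. This preserves feasibility, by (C) on potential-decreasing edges and by the zero lower bounds on the others. The cost does not rise, because the two arcs of an edge do not form a negative cycle.

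Along an arc of $A'$ with positive flow, the potential now drops if the edge is potential-decreasing and stays constant otherwise. A directed cycle of such arcs therefore uses only potential-maintaining edges. Subtracting its smallest flow value from all its arcs preserves feasibility and does not raise the cost. Each subtraction shrinks the support. We thus reach a solution $(q',\pi,s)$ in which the arcs of $A'$ with positive flow, together with their ends, form an acyclic digraph $D_0$.

Flow conservation and the bounds give

$$
\underline b_v\le\sum_{vu\in A'}q'_{vu}-\sum_{uv\in A'}q'_{uv}\le\overline b_v\qquad(v\in V').
$$

So a node of $D_0$ that is not an out-node has nonnegative net outflow in $A'$. As it meets an arc of $D_0$, it has a leaving arc in $D_0$. Symmetrically, a node of $D_0$ that is not an in-node has an entering arc. Hence $D_0$ is an ASTS-orientation of a subgraph of $G'$ without isolated nodes.

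Corollary 1 now yields (i), together with an extension of $D_0$ to the inner graph. If $uv$ is an arc of this extension, then $vu$ is not an arc of $D_0$, so $q'_{vu}=0$. This proves (ii). ∎

**Remark 3** Assumption (C) is not stated in [BH20], but the first step of the proof given there cancels opposite flows in the same way. Without (C) the theorem fails. Take a single pipe $\{u,v\}$ with $\pi_u-\pi_v=q_{uv}-q_{vu}$, zero costs, supplies in $[-1,1]$, potentials in $[0,1]$, and both arc flows fixed to $1$ by their bounds. The problem is feasible and the edge is inner, but no solution satisfies (ii). □

## 5 Conclusions and further work

Existence and completion of ASTS-orientations both follow from one greedy listing of the nodes. With one breadth-first search per step, the listing takes $O(|V||E|)$ time, so it is slower than the linear-time algorithms for *st*-numberings [ET76, Ebe83, Tar86]. It would be interesting to find a selection rule that runs in linear time and has an equally short correctness proof.
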